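# Limits of Adaptation to Unknown Exposure Mappings Under Partial Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient estimator of the direct effect under partial interference is known not to adapt to the exposure mapping. We determine how far any estimator can improve on it. We study Bernoulli experiments without covariates, with independent clusters of size $M$ that share an unknown mapping and satisfy known moment bounds. The number of clusters grows first and $M$ grows second. An estimator's price is its worst-case ratio of risk to the risk attainable when the mapping is known. Over all exposure mappings, the non-adaptive estimator has the smallest possible price, including the constant. Over directed interference graphs, it remains optimal until its price reaches $M^{c_*}$, where $c_*\approx1.173$, and this exponent is sharp. We find the exponent of the optimal price beyond this threshold. For a fixed allocation strategy different from the design, the optimal price over graphs is $\{2\log 2+o(1)\}M^2$, while that of the non-adaptive estimator is exponential in $M$.

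## 1 Introduction

### 1.1 Motivation: Adaptive Estimators Under Partial Interference

Investigators often know the clusters within which interference occurs, but not the exposure mapping (Aronow and Samii, 2017) that says which features of the peers' treatments matter. Park and Kang (2022) derived efficiency bounds for network effects with the mapping left unrestricted, and showed that the estimator of Liu et al. (2019) is locally efficient. Their Theorem A.4 shows that this estimator does not adapt: if interference happens to be absent, it generally misses the bound for the smaller model.

That theorem concerns one estimator. It leaves open whether another estimator could learn the mapping from the data and recover most of the loss. The question matters because the loss can be exponential in the cluster size.

### 1.2 Our Contribution

We answer this question for the direct effect in Bernoulli experiments without covariates, under Assumption 2.1 below. We let the number of clusters $N$ grow first and the cluster size $M$ grow second. Following Tsybakov (1998) and Armstrong, Kline and Sun (2024), we judge an estimator by its worst-case ratio of risk to that of an oracle, here an oracle that knows the mapping. We call this ratio its price. The estimator of Park and Kang has price $e^\lambda$, where $\lambda$ is an explicit divergence between the design and the target allocation strategy.

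Our first result is that no estimator has an asymptotically smaller price over all exposure mappings. When $\lambda\to\infty$, this remains true for an investigator who knows that every unit has only two exposure levels.

Our second result concerns an unknown directed interference graph. The answer depends on the limit $c$ of $\lambda/\log M$.

| Limit $c$ | Smallest price over graphs |
|---|---|
| $c<c_*\approx1.173$ | $\{1+o(1)\}e^\lambda$, so no improvement is possible |
| $c_*<c<2e$ | $M^{\psi(c)+o(1)}$ for an explicit $\psi(c)<\min(c,2)$ |
| $2e\le c<\infty$ | $M^{2+o(1)}$ |
| $c=\infty$ | $\{2\log2+o(1)\}M^2$ |

The closest general results concern linear functionals of a Gaussian mean. Bickel (1984) and Armstrong, Kline and Sun (2024) study adaptation between a restricted and an unrestricted model. Cai and Low (2004, 2005) treat finite collections of convex parameter spaces through pairwise moduli of continuity, with bounds that depend on the size of the collection. Here the logarithm of the number of graphs has order $M^2$, which spans the whole table. Collier, Comminges and Tsybakov (2017), Collier et al. (2018) and Xie and Huang (2025) obtain optimal rates when the number of nonzero coordinates is restricted. We borrow from this literature the observation that signals on many more than $M^{1/2}$ of $M$ coordinates can imitate a dense signal. A graph restricts the pattern of interactions as well, and the threshold $c_*$ and the curve $\psi$ arise from combining the two restrictions.

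In the interference literature, Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop design-based minimax theory for a given mapping. Belloni, Fang and Volfovsky (2022) adapt to an unknown radius in a known network. Gao et al. (2026) prove impossibility results for specification tests of exposure mappings. In our setting, replication across clusters makes every fixed mean function learnable, and the obstacles occur at the $N^{-1/2}$ scale.

## 2 Setup

### 2.1 Notation

We observe $N$ independent and identically distributed clusters, each with $M\ge2$ labeled units. A cluster has treatments $A\in\{0,1\}^M$, potential outcomes $Y(a)\in\mathbb R^M$ and observed outcomes $Y$. Let $g(a)=E(Y\mid A=a)$ and $\Sigma(a)={\rm var}(Y\mid A=a)$. This is the model of Park and Kang with one cluster type and no covariates.

Each unit has $m=M-1$ peers, listed in a fixed order. We write $b\in\{0,1\}^m$ for their treatments, $|b|$ for the number treated, and $g_j(a_j,b)$ for the mean outcome of unit $j$. Let $\pi_q$ be the law of $m$ independent Bernoulli($q$) variables. The direct effect under the allocation strategy $\alpha\in(0,1)$ (Hudgens and Halloran, 2008) is
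$$
\tau=\frac1M\sum_{j=1}^M\sum_b\pi_\alpha(b)\{g_j(1,b)-g_j(0,b)\}.
$$

**Assumption 2.1.** (A1) *Design*: $Y=Y(A)$, and the entries of $A$ are independent Bernoulli($p$) variables, independent of the potential outcomes, with $p\in(0,1)$ known. (A2) *Moments*: for all $j$ and $a$, we have $|g_j(a)|\le1$, $\Sigma(a)\preceq I$ and $E[\{Y_j-g_j(a)\}^4\mid A=a]\le C_0$, where $C_0\ge3$ is a constant.

Condition (A2) fixes a known bound on the noise. Subject to that bound, outcomes within a cluster may be dependent in any way.

### 2.2 Exposure Mappings and the Price of Adaptation

An exposure mapping is a list $f=(f_1,\ldots,f_M)$ of functions on $\{0,1\}^m$, each identified with its partition into level sets. The model $\mathcal M_f$ contains the laws that satisfy Assumption 2.1 and for which $g_j(a_j,b)$ depends on $b$ only through $f_j(b)$.

Let $\mathcal F_{\rm all}$ be the family of all mappings. A directed interference graph assigns to each unit a set $T_j$ of peers, and corresponds to $f_j(b)=(b_l)_{l\in T_j}$. Let $\mathcal G$ be the family of these $2^{Mm}$ mappings.

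Put $w=\pi_\alpha/\pi_p$, and let $w_{f_j}$ be the conditional expectation of $w$ given $f_j$ under $\pi_p$. Define
$$
D(f_j)=E_{\pi_p}(w_{f_j}^2)=\sum_l\frac{\pi_\alpha(f_j=l)^2}{\pi_p(f_j=l)},\qquad
W_f=\sum_{j=1}^MD(f_j),\qquad V_f=\frac{W_f}{M^2p(1-p)} .
$$
An oracle that knows $f$ can average outcomes within the levels of $(a_j,f_j)$. The resulting estimator has influence function
$$
\frac1M\sum_{j=1}^M\frac{A_j-p}{p(1-p)}\,w_{f_j}(A_{-j})\{Y_j-g_j(A)\},
$$
whose variance is at most $V_f$ on $\mathcal M_f$. With independent standard normal errors, the variance equals $V_f$ and this function is the score of a submodel of $\mathcal M_f$. Thus $V_f$ is the semiparametric efficiency bound at those laws, and it is the largest such bound on $\mathcal M_f$.

Let
$$
\delta=\frac{\alpha-p}{\{p(1-p)\}^{1/2}},\qquad \rho=1+\delta^2,\qquad \lambda=m\log\rho .
$$
For a graph, $D(f_j)=\rho^{|T_j|}$. The empty graph gives $V_{\rm NoInt}=1/\{Mp(1-p)\}$. The complete graph gives $e^\lambda V_{\rm NoInt}$, which is the bound of Park and Kang when $\Sigma=I$.

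The *price* of an estimator $\widehat\tau$ over a family $\mathcal F$ is the upper limit, as $N\to\infty$, of
$$
R_N(\widehat\tau,\mathcal F)=\max_{f\in\mathcal F}\ \sup_{P\in\mathcal M_f}\frac{N\,E_P(\widehat\tau-\tau)^2}{V_f}.
$$
We write $\Pi(\mathcal F)$ for either the lower or the upper limit of $\inf_{\widehat\tau}R_N(\widehat\tau,\mathcal F)$, and every statement below holds for both. The infimum includes biased and irregular estimators.

Let $\widehat g(a)$ be the mean outcome among clusters with $A=a$, set to zero if there are none. With this outcome regression, the estimator of Park and Kang amounts to substituting $\widehat g$ for $g$ in $\tau$. We denote it by $\widehat\tau_{\rm NP}$. Its price is at most $e^\lambda$ over any family, by Lemma A.1(b), with equality if the family contains the empty graph.

## 3 Price of Adaptation Under Partial Interference

In all limits as $M\to\infty$, the probability $p$ is fixed, while $\alpha$ may vary with $M$ within a compact subset of $(0,1)$.

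### 3.1 Unknown Exposure Mappings

Theorem 3.1 is our first main result.

**Theorem 3.1 (Optimality of Not Adapting).** *Suppose Assumption 2.1 holds and $M\to\infty$.*

*(a) $\Pi(\mathcal F_{\rm all})=\{1+o(1)\}e^\lambda$.*

*(b) If $\lambda\to\infty$, there is a family $\mathcal F$ in which every $f_j$ has two levels, $\max_{f\in\mathcal F}V_f=\{1+o(1)\}V_{\rm NoInt}$, and $\Pi(\mathcal F)=\{1+o(1)\}e^\lambda$.*

*(c) If $\alpha>p$ is fixed, there are two mappings $f$ and $f'$ with monotone, two-level components such that $V_f$ and $V_{f'}$ are $O(V_{\rm NoInt})$ and $\Pi(\{f,f'\})\ge c_0M^{-1/2}e^\lambda$ for large $M$. Here $c_0>0$ depends only on $p$ and $\alpha$.*

In words, the efficiency that $\widehat\tau_{\rm NP}$ gives up cannot be recovered uniformly over mappings. In part (b), every candidate mapping would, if known, make the problem as easy as it is without interference. Knowing only that one of them holds leaves the problem as hard as it is under arbitrary interference.

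The mappings in part (b) are artificial, but those in part (c) are simple. Under the first, a unit is exposed when one designated peer is treated. Under the second, it is also exposed when enough of its other peers are treated, as with herd protection.

### 3.2 Unknown Interference Graphs

Let $c_*=1.1728\ldots$ solve $c\,e^{-1/c}=1/2$. For $c>0$, define
$$
\psi(c)=\max_{0\le y\le c,\ \ 1/2\le\eta\le1}\Big\{y\log\frac{ec}{y}-\big(\eta-1+c\,e^{-2\eta/y}\big)_+\Big\},\tag{1}
$$
where the expression in braces is zero at $y=0$. Theorem 3.2 is our second main result.

**Theorem 3.2 (Price of an Unknown Graph).** *Suppose Assumption 2.1 holds and $M\to\infty$, and let $c_M=\lambda/\log M$.*

*(a) If $\limsup c_M<c_*$, then $\Pi(\mathcal G)=\{1+o(1)\}e^\lambda$. If $\liminf c_M>c_*$, then $\Pi(\mathcal G)=o(e^\lambda)$.*

*(b) If $c_M\to c\in(0,\infty)$, then $\Pi(\mathcal G)=M^{\psi(c)+o(1)}$.*

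*(c) If $c_M\to\infty$, in particular if $\alpha\ne p$ is fixed, then $\Pi(\mathcal G)=\{2\log2+o(1)\}M^2$.*

Three remarks help to interpret the theorem. First, Lemma A.4 shows that $\psi(c)\le\min(c,\,1+c/4,\,2)$, and that each of the three bounds is attained on an interval. In (1), $M^\eta$ is the number of units that experience interference in the least favorable graphs, and $y\log M$ is the order of the interactions among their peers.

Second, the price cannot be found by comparing graphs two at a time. By Lemma 4.1 below, any two graphs can be handled at price $O(1+\lambda)$. In particular, a comparison of no interference with arbitrary interference would suggest that $e^\lambda$ can be reduced to its logarithm. Part (a) shows that, below the threshold, this gain disappears once all graphs are considered.

Third, all our lower bounds use laws with $Y_j(a)=g_j(a)+\epsilon_j$ and independent standard normal errors. They therefore persist if the mapping is imposed on the potential outcomes themselves, or if the error distribution is known.

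## 4 Estimators That Attain the Lower Bounds

### 4.1 Distant Allocation Strategies: Intersecting Intervals

Let $\mathcal H=L^2(\pi_p)$, and summarize the data by $Z_N\in\mathcal H^M$, where
$$
Z_{N,j}(b)=\{Np(1-p)\}^{1/2}\{\widehat g_j(1,b)-\widehat g_j(0,b)\}.
$$
A function $F:\mathcal H^M\to\mathbb R$ defines the estimator
$$
\widehat\tau_F=\frac{F(Z_N)}{M\{Np(1-p)\}^{1/2}}.
$$
The linear function $L(z)=\sum_j\langle w,z_j\rangle$ gives $\widehat\tau_{\rm NP}$.

We expand in interactions among peers, as is done for low-order interference by Cortez-Rodriguez, Eichhorn and Yu (2023). The functions
$$
\chi_S(b)=\prod_{l\in S}\frac{b_l-p}{\{p(1-p)\}^{1/2}},\qquad S\subseteq\{1,\ldots,m\},
$$
form an orthonormal basis of $\mathcal H$, and $w=\sum_S\delta^{|S|}\chi_S$. A function depends only on the peers in $T$ exactly when its coefficients vanish for all $S\not\subseteq T$.

For a set $B$ of pairs $(j,S)$, let
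$$
L_B(z)=\sum_{(j,S)\in B}\delta^{|S|}\langle\chi_S,z_j\rangle,\qquad s_B^2=\sum_{(j,S)\in B}\delta^{2|S|}.
$$
For a collection $\mathcal B$ of such sets and $t>0$, define
$$
d_B(z)=\max_{B'\in\mathcal B}\big\{|L_{B'\setminus B}(z)|-ts_{B'}\big\}_+,\qquad
F_{\mathcal B,t}(z)=\max_{B\in\mathcal B}\{L_B(z)-ts_B-d_B(z)\}.
$$
Each candidate $B$ proposes the interval $L_B\pm(ts_B+d_B)$, which widens when the data show signal outside $B$. The rule returns a point common to all these intervals. It is a variant of the interval and comparison methods of Goldenshluger and Nemirovski (1997), Cai and Low (2005) and Goldenshluger and Lepski (2011).

**Lemma 4.1.** *Let $B\in\mathcal B$, and suppose the coefficients of $\theta$ vanish on $B'\setminus B$ for every $B'\in\mathcal B$. Then, for all $\xi$,*
$$
|F_{\mathcal B,t}(\theta+\xi)-L_B(\theta)|\le ts_B+|L_B(\xi)|+d_B(\xi).
$$
*If $\xi$ is centered Gaussian with covariance at most $I$, then $E\{d_B(\xi)^2\}\le|\mathcal B|\,e^{-t^2/2}\max_{B'}s_{B'}^2$.*

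Let $F_1$ be this rule with one set $B_f=\{(j,S):S\subseteq T_j\}$ for each graph $f$, and with $t^2=2Mm\log2+2\lambda$.

**Theorem 4.1 (Quadratic Price).** *Under Assumption 2.1, for every $M\ge2$ and $\alpha\in(0,1)$, the price of $\widehat\tau_{F_1}$ over $\mathcal G$ is at most $\{2+(2Mm\log2+2\lambda)^{1/2}\}^2$.*

### 4.2 Nearby Allocation Strategies: Adapting by Order of Interaction

When $\lambda$ has order $\log M$, selection helps only for interactions of high order, so we treat each order $n=0,\ldots,m$ separately. Let $v_n=\binom mn\delta^{2n}$, so that $\sum_nv_n=e^\lambda$. Let $L_{j,n}$ be $L_B$ for $B=\{(j,S):|S|=n\}$, and put $r=\log M$.

1. For each $j$ and $n$, compute $F_{\mathcal B,t}(z)$ with $t=2M^{1/2}$, where $\mathcal B$ has one set $\{(j,S):S\subseteq T,\ |S|=n\}$ for each set $T$ of peers.
2. Project the result onto the interval $L_{j,n}(z)\pm rv_n^{1/2}$.
3. Sum over $j$, and project the sum onto $\sum_jL_{j,n}(z)\pm r(Mv_n)^{1/2}$.
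4. Sum over $n$, and call the result $F_2(z)$.

Step 3 limits the accumulation of selection biases across units.

**Theorem 4.2 (Intermediate Price).** *Under Assumption 2.1, if $M\to\infty$ and $c_M\to c\in(0,\infty)$, the price of $\widehat\tau_{F_2}$ over $\mathcal G$ is at most $M^{\psi(c)+o(1)}$.*

## 5 Discussion

In the experiments studied here, the failure to adapt found by Park and Kang is unavoidable over general exposure mappings, and their estimator pays asymptotically the least possible price. Over graphs it is also optimal below the threshold $c_*$. For fixed $\alpha\ne p$, its exponential price over graphs can be reduced to a quadratic one and no further.

Our analysis has several limitations. Because $N$ grows first, the results describe samples large enough to estimate all $2^M$ cell means. They say nothing sharp about households of two or three units. The mapping must be common to all clusters, as in repeated experiments on the same labeled units. The estimators of Section 4 use a known variance bound and exhaustive search, and serve mainly to show that the lower bounds are attained. We do not treat covariates, dependent designs or indirect effects. For $c_*\le c<\infty$, we determine the exponent of the price but not its constant.

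# Supplementary Material

Section A states four auxiliary lemmas. Section B proves the results of Sections 3 and 4, and Section C proves the auxiliary lemmas.

## A Additional Results

Let $\Theta_f$ be the set of $\theta\in\mathcal H^M$ such that each $\theta_j$ is a function of $f_j$.

**Lemma A.1 (Gaussian Reduction).** *Fix $M$, $p$, $\alpha$ and $\mathcal F$.*

*(a) In the model $Z\sim N(\theta,I)$ on $\mathcal H^M$, there is a randomized estimator $F$ such that $E_\theta\{F-L(\theta)\}^2\le\Pi(\mathcal F)W_f$ for all $f\in\mathcal F$ and $\theta\in\Theta_f$.*

*(b) Suppose that for each $f\in\mathcal F$ there is a Lipschitz function $\Phi_f$ with $|F(\theta+\xi)-L(\theta)|\le\Phi_f(\xi)$ for all $\theta\in\Theta_f$ and all $\xi$. Then the price of $\widehat\tau_F$ is at most $\max_f\sup E\{\Phi_f(\xi)^2\}/W_f$. The supremum is over centered Gaussian $\xi$ with covariance at most $I$.*

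The next lemma applies when a mixture over restricted models imitates a least favorable submodel of the unrestricted model. It uses the second moment method of Ingster and Suslina (2003).

**Lemma A.2 (Imitating a Submodel).** *Let $\mathcal F$ consist of all mappings whose components lie in a set $\mathcal F_0$. Let $\widetilde w\in\mathcal H$ satisfy $\langle w,\widetilde w\rangle=\|\widetilde w\|^2=v>0$, and let $\overline D>0$. These may depend on $M$.*

*Suppose that for each fixed $U>0$ there is $\theta_0\in\mathcal H$ with the following property. For each $|u|\le U$, there is a finitely supported random pair $(f^\circ,\theta^\circ)$, with $f^\circ\in\mathcal F_0$ and $\theta^\circ$ a function of $f^\circ$, such that uniformly in $u$ as $M\to\infty$:*

*(i) $E\theta^\circ=\theta_0+u\widetilde w/(Mv)^{1/2}$;*

*(ii) ${\rm var}\langle w,\theta^\circ\rangle=o(v)$;*

*(iii) $Ee^X=1+o(1/M)$, where $X=\langle\theta^\circ-E\theta^\circ,\ \theta^{\circ\prime}-E\theta^\circ\rangle$ and $\theta^{\circ\prime}$ is an independent copy of $\theta^\circ$;*

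*(iv) $E\{D(f^\circ)\}\le\{1+o(1)\}\overline D$.*

*Then $\Pi(\mathcal F)\ge\{1-o(1)\}\,v/\overline D$.*

**Lemma A.3 (Graphs With Hubs).** *Fix $\eta\in(1/2,1]$, $x\in(0,1)$ and $y>0$ with $y\log(1/x)<2\eta$. Then, as $M\to\infty$,*
$$
\Pi(\mathcal G)\ge\{1-o(1)\}\,\frac{\sum_{n\le y\log M}v_n}{1+M^{\eta-1}e^{\lambda x}} .
$$

**Lemma A.4 (Properties of $\psi$).**

*(a) For $c>0$, $y\ge0$, $\eta\in[0,1]$ and $x\in(0,1]$,*
$$
y\log\frac{ec}y+\min\{2\eta-y\log(1/x),\ 2\eta-1,\ 0\}-(\eta-1+cx)_+\ \le\ \psi(c).\tag{2}
$$

*(b) The function $\psi$ is continuous and $0\le\psi(c)\le\min(c,\,1+c/4,\,2)$. It equals $c$ if and only if $c\le c_*$. It equals $1+c/4$ if $4/(1+2\log2)\le c\le2/\log2$. It equals $2$ if and only if $c\ge2e$.*

## B Proofs of the Results in Sections 3 and 4

### B.1 Proof of Theorem 3.1

The upper bounds follow from the price of $\widehat\tau_{\rm NP}$. For the lower bounds, let $q=\alpha^2/(p\rho)$. Since $\rho=\alpha^2/p+(1-\alpha)^2/(1-p)$, we have
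$$
\pi_\alpha^2/\pi_p=e^\lambda\pi_q,\qquad {\rm logit}\,q-{\rm logit}\,\alpha={\rm logit}\,\alpha-{\rm logit}\,p.\tag{3}
$$
Hence $q$ stays in a compact subset of $(0,1)$, $\alpha$ lies between $p$ and $q$, and $|q-\alpha|$ is at least a constant times $|\alpha-p|$.

*Part (b).* Because $m\delta^2\ge\lambda\to\infty$, the number $d=\min(m|q-\alpha|/2,\ m^{2/3})$ satisfies $d/m^{1/2}\to\infty$. Let
$$
R=\{b:\ \big||b|-qm\big|\le d\}.
$$
Chebyshev's inequality gives $\pi_q(R)\to1$, $\pi_\alpha(R)\to0$ and $\pi_p(R)\to0$. Take $\widetilde w=w1_R$. By (3), $v=e^\lambda\pi_q(R)=\{1-o(1)\}e^\lambda$.

Let $\mathcal F_0$ contain the $\{-1,1\}$-valued functions that equal $(-1)^{|b|}$ outside $R$. The mean of $(-1)^{|b|}$ is $(1-2p)^m$ under $\pi_p$ and $(1-2\alpha)^m$ under $\pi_\alpha$. Thus both levels of every function in $\mathcal F_0$ have probability $1/2+o(1)$ under both laws. It follows that $D=1+o(1)$ uniformly on $\mathcal F_0$. This proves the claim about $V_f$, and condition (iv) of Lemma A.2 with $\overline D=1$.

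Fix $U$ and put $s=U\max_Rw/(Mv)^{1/2}$. For $b\in R$, draw the signs $f^\circ(b)$ independently with means $uw(b)/\{s(Mv)^{1/2}\}\in[-1,1]$. Set $\theta^\circ=sf^\circ$. Condition (i) holds with $\theta_0=s(-1)^{|b|}1_{R^c}$.

On $R$, both $w$ and $\pi_p$ vary by a factor of at most $\exp\{O(m^{2/3})\}$. Also, $v\ge\pi_p(R)\min_Rw^2$, and $|R|\ge\binom m{\lfloor qm\rfloor}\ge e^{2c_1m}$ for some $c_1>0$ and large $M$. Therefore, for large $M$,
$$
s^2\pi_p(R)\le\exp\{O(m^{2/3})\},\qquad s^2\max_{b\in R}\pi_p(b)\le e^{-c_1m}.
$$
Condition (ii) follows from
$$
{\rm var}\langle w,\theta^\circ\rangle\le s^2\sum_{b\in R}\pi_p(b)^2w(b)^2\le e^{-c_1m}v.
$$
The variable $X$ is a sum over $b\in R$ of independent centered terms bounded in absolute value by $4s^2\pi_p(b)$. By Jensen's inequality and Hoeffding's lemma,
$$
1\le Ee^X\le\exp\Big\{8s^4\sum_{b\in R}\pi_p(b)^2\Big\}=1+o(1/M).
$$
This is condition (iii), and Lemma A.2 proves part (b).

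*Part (a).* Every subsequence has a further subsequence on which $\lambda$ is bounded or tends to infinity. Apply Theorem 3.2(a) in the first case and part (b) in the second.

*Part (c).* Write $b=(b_1,b')$ and $k=\lceil q(m-1)\rceil$. For all $j$, let
$$
f_j(b)=b_1,\qquad f_j'(b)=\max\{b_1,\,1(|b'|\ge k)\}.
$$
These differ on $R=\{b_1=0,\ |b'|\ge k\}$. Since $q>p$, we have $\pi_p(R)\to0$. All levels thus have $\pi_p$-probability bounded away from zero, so $W_f$ and $W_{f'}$ are $O(M)$.

Take $\theta_j=sf_j$ and $\theta_j'=sf_j'$ with $s^{-2}=M\pi_p(R)$. Then
$$
\|\theta-\theta'\|=1,\qquad \{L(\theta)-L(\theta')\}^2=M\pi_\alpha(R)^2/\pi_p(R).
$$
The total variation distance between the two Gaussian laws is a constant less than one. So every estimator has risk at least a constant times $\{L(\theta)-L(\theta')\}^2$ at one of the two points. By Lemma A.1(a), $\Pi(\{f,f'\})$ is at least a constant times $\pi_\alpha(R)^2/\pi_p(R)$.

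Let $\beta_p$ denote the Binomial$(m-1,p)$ mass function. From $k$ onward, its successive ratios are at most $(1-q)p/\{q(1-p)\}<1$, so $\pi_p(R)=O\{\beta_p(k)\}$. Also $\pi_\alpha(R)\ge(1-\alpha)\beta_\alpha(k)$. Finally, $\beta_\alpha(k)^2/\beta_p(k)=\rho^{m-1}\beta_q(k)$, and $\beta_q(k)$ has order $M^{-1/2}$ by Stirling's formula. ∎

### B.2 Proof of Theorem 3.2

*First claim of part (a).* Choose $y$ with $\limsup c_M<y<c_*$ and put $x=e^{-1/y}$. Then $yx<1/2$, so we can choose $\eta\in(1/2,\,1-yx)$. We have $y\log(1/x)=1<2\eta$ and $M^{\eta-1}e^{\lambda x}\to0$.

The numbers $v_n/e^\lambda$ are the Binomial$(m,1-1/\rho)$ probabilities. This law has mean and variance at most $\lambda$. Chebyshev's inequality gives $\sum_{n\le y\log M}v_n=\{1-o(1)\}e^\lambda$. Lemma A.3 now gives the lower bound, and $\widehat\tau_{\rm NP}$ attains it.

*Part (b).* The upper bound is Theorem 4.2. For the lower bound, fix $y\in(0,c]$, $\eta\in(1/2,1]$ and $x\in(e^{-2\eta/y},1)$. Since $m\delta^2=\lambda\{1+o(1)\}$, Stirling's formula gives $v_n=M^{y\log(ec/y)+o(1)}$ at $n=\lfloor y\log M\rfloor$. By Lemma A.3,
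$$
\liminf\frac{\log\Pi(\mathcal G)}{\log M}\ge y\log\frac{ec}y-(\eta-1+cx)_+ .
$$
By continuity, the supremum of the right side over these choices is $\psi(c)$.

*Part (c).* We have $\rho\le1/\min(p,1-p)$, so $\lambda=O(M)$ and Theorem 4.1 gives the upper bound. For the lower bound, we give each unit a signal on a random set of peers, just below the level at which it could be detected.

Fix $\gamma\in(0,1/2)$. Let $k=\lfloor m/2\rfloor$ and $H(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$. At most $e^{mH(\gamma)}$ sets lie within Hamming distance $\gamma m$ of a given set. A greedy choice therefore yields a collection $\mathcal T$ of $k$-sets with pairwise intersections at most $(1-\gamma)k$ and
$$
K=|\mathcal T|\ge\frac{\exp[m\{\log2-H(\gamma)\}]}{m+1}.
$$

Put $\mu=k(1-1/\rho)$. Since $\mu\ge k\rho^{-1}\log\rho$, we have $\mu/\log M\to\infty$. For $T\in\mathcal T$, define
$$
w_T=\sum_{S\subseteq T,\ |S|\ge\mu/2}\delta^{|S|}\chi_S,\qquad u_T=w_T/\|w_T\|.
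$$
Then $\langle w,u_T\rangle=\|w_T\|$. Chebyshev's inequality for the Binomial$(k,1-1/\rho)$ law gives $\|w_T\|^2=\{1-o(1)\}\rho^k$. For $J\le k$ we have $\binom Jn\le(J/k)^n\binom kn$, and hence
$$
\langle u_T,u_{T'}\rangle\le(1-\gamma)^{\mu/2}\qquad(T\ne T').
$$
This bound decays faster than every power of $M$.

Let $t^2=2(1-\gamma)\log K$, which is $O(M)$. For $Z\sim N(0,I)$ on $\mathcal H$, put $\ell_T=\exp(t\langle u_T,Z\rangle-t^2/2)$ and
$$
\ell=\frac1K\sum_T\ell_T,\qquad \ell'=\frac1K\sum_T\ell_T\,1(\langle u_T,Z\rangle\le t+\log M).
$$
Then $E\ell'={\rm pr}\{N(0,1)\le\log M\}$. Separating the off-diagonal and diagonal terms gives
$$
E\ell'^2\le\exp\{t^2(1-\gamma)^{\mu/2}\}+K^{-1}\exp(t^2/2+t\log M).
$$
The last term equals $K^{-\gamma}e^{t\log M}$ and is exponentially small in $M$. Thus $E(\ell'-1)^2=o(M^{-2})$. The total variation distance between $K^{-1}\sum_TN(tu_T,I)$ and $N(0,I)$ is therefore
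$$
E(1-\ell)_+\le E|1-\ell'|=o(1/M).
$$
By symmetry, the same holds with $-t$ in place of $t$.

Now draw $T_1,\ldots,T_M$ independently and uniformly from $\mathcal T$. Let $Q_+$ and $Q_-$ be the laws of the observation on $\mathcal H^M$ when $\theta_j=tu_{T_j}$ for all $j$ and when $\theta_j=-tu_{T_j}$ for all $j$. Their total variation distance is $o(1)$. Every graph drawn has $W_f=M\rho^k$. The target is $L(\theta)=\pm\Delta$, where $\Delta^2=\{1-o(1)\}M^2t^2\rho^k$.

Since $(F-\Delta)^2+(F+\Delta)^2\ge2\Delta^2$, Lemma A.1(a) yields $\Pi(\mathcal G)M\rho^k\ge\{1-o(1)\}\Delta^2$. Hence
$$
\liminf\Pi(\mathcal G)/M^2\ge2(1-\gamma)\{\log2-H(\gamma)\}.
$$
Letting $\gamma\to0$ proves part (c).

*Second claim of part (a).* Pass to a subsequence with $c_M\to c\in(c_*,\infty]$. If $c$ is finite, use part (b) and the inequality $\psi(c)<c$ from Lemma A.4. Otherwise use part (c). ∎

### B.3 Proof of Lemma 4.1 and Theorem 4.1

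For any $z$ and any $B,B'\in\mathcal B$,
$$
|L_B-L_{B'}|\le|L_{B\setminus B'}|+|L_{B'\setminus B}|\le(ts_B+d_{B'})+(ts_{B'}+d_B).
$$
So the intervals $L_B\pm(ts_B+d_B)$ intersect in pairs. Their largest left endpoint, $F_{\mathcal B,t}$, therefore belongs to all of them. The hypothesis on $\theta$ gives $d_B(\theta+\xi)=d_B(\xi)$, and the first claim follows.

Each $L_{B'\setminus B}(\xi)$ is centered normal with standard deviation at most $s_{B'}$. With $\phi$ the standard normal density,
$$
E\{|N(0,1)|-t\}_+^2=2\int_0^\infty u^2\phi(t+u)\,du\le e^{-t^2/2}.\tag{4}
$$
Bounding the maximum in $d_B^2$ by a sum proves the second claim.

For Theorem 4.1, we have $s_{B_f}^2=W_f\in[M,Me^\lambda]$, and $L_{B_f}=L$ on $\Theta_f$. The choice of $t$ gives
$$
E\{d_{B_f}(\xi)^2\}\le2^{Mm}Me^\lambda e^{-t^2/2}=M\le W_f.
$$
By Minkowski's inequality, the bound in Lemma 4.1 has second moment at most $(t+2)^2W_f$. It is Lipschitz in $\xi$, so Lemma A.1(b) applies. ∎

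### B.4 Proof of Theorem 4.2

If $\bar a$ is the projection of a real number $a$ onto $[z-s,z+s]$, then for every real $a_0$,
$$
|\bar a-a_0|\le\min(|a-a_0|,\,2s)+(|z-a_0|-s)_+ .\tag{5}
$$
This follows by comparing $\bar a$ with the projection of $a_0$.

Fix a graph $f$ and $\theta\in\Theta_f$, and let $x_j=|T_j|/m$. The correct set $B$ in Step 1 has $s_B^2\le x_j^nv_n$, with $0^0=1$. By Lemma 4.1, the error in Step 1 for estimating $L_{j,n}(\theta)$ is at most
$$
(t+r)s_B+\{|L_B(\xi)|-rs_B\}_++d_B(\xi).
$$
For large $M$ we have $t+r\le2rM^{1/2}$. Applying (5) in Steps 2 and 3 gives
$$
|F_2(\theta+\xi)-L(\theta)|\le2r\sum_nv_n^{1/2}\min\Big\{\sum_j\min(M^{1/2}x_j^{n/2},\,1),\ M^{1/2}\Big\}+{\rm Rem}_f(\xi).\tag{6}
$$
Here ${\rm Rem}_f$ is a sum of $O(M^2)$ Lipschitz functions of $\xi$. By (4) and Lemma 4.1, each has Gaussian second moment at most $Me^\lambda\max(e^{-r^2/2},\,2^me^{-2M})$. Since $e^\lambda$ is at most polynomial in $M$, the second moment of ${\rm Rem}_f$ tends to zero uniformly in $f$.

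To bound the first term of (6), let $K=\lceil\lambda\rceil$. Partition the units into classes $i=1,\ldots,K$ such that $(i-1)/K\le x_j\le i/K$ in class $i$. If class $i$ has $h\ge1$ members and $x=i/K$, then
$$
W_f=\sum_je^{\lambda x_j}\ge e^{-1}\max(M,\,he^{\lambda x}).
$$
The function $\min(\cdot,M^{1/2})$ is subadditive. So the first term of (6), divided by $W_f^{1/2}$, is at most $2r\sum_n\sum_i(eR_{n,i})^{1/2}$. The inner sum is over nonempty classes, and
$$
R_{n,i}=v_n\,\frac{\min(h^2Mx^n,\ h^2,\ M)}{\max(M,\ he^{\lambda x})}.
$$

For $n>(\log M)^2$ and large $M$, we have $R_{n,i}\le v_n\le(em\delta^2/n)^n\le4^{-n}$.

For the remaining $n$, the relation $m\delta^2=\lambda\{1+O(\lambda/m)\}$ gives $v_n\le2(e\lambda/n)^n$ for large $M$. Write $n=y\log M$ and $h=M^\eta$. Then $R_{n,i}/2$ is at most $M$ raised to the left side of (2), evaluated at $c_M$. Hence $R_{n,i}\le2M^{\psi(c_M)}$. There are $O\{(\log M)^3\}$ such terms. The theorem follows from Lemma A.1(b), because $\psi$ is continuous and nonnegative. ∎

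## C Proofs of the Lemmas in Section A

### C.1 Proof of Lemma A.1

*Part (b).* For $P\in\mathcal M_f$, define $\theta$ as $Z_N$ with $g$ in place of $\widehat g$, and let $\xi_N=Z_N-\theta$. Then $\theta\in\Theta_f$ and $L(\theta)=M\{Np(1-p)\}^{1/2}\tau$. Therefore
$$
N(\widehat\tau_F-\tau)^2/V_f\le\Phi_f(\xi_N)^2/W_f.
$$

Take any sequence of laws in $\mathcal M_f$, and a subsequence on which all the matrices $\Sigma(a)$ converge. Let
$$
G(a)=\{N\,{\rm pr}(A=a)\}^{1/2}\{\widehat g(a)-g(a)\}.
$$
Apply Lyapunov's central limit theorem conditionally on the treatments. The vectors $G(a)$ converge jointly to independent centered Gaussian vectors with covariances at most $I$.

Their fourth moments are bounded. Indeed, a cell mean based on $n\ge1$ observations has fourth central moment at most $(C_0+3)/n^2$. Cells with fewer than half their expected number of observations are exponentially rare, and $|g_j|\le1$ controls empty cells.

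In orthonormal coordinates,
$$
\pi_p(b)^{1/2}\xi_{N,j}(b)=(1-p)^{1/2}G_j(1,b)-p^{1/2}G_j(0,b).
$$
This linear map has orthonormal rows. Thus $\xi_N$ converges to a centered Gaussian vector with covariance at most $I$. Since $\Phi_f$ is Lipschitz, $\Phi_f(\xi_N)^2$ is uniformly integrable, and part (b) follows. Taking $F=L$ and $\Phi_f=|L|$ shows that $\Pi(\mathcal F)\le e^\lambda$.

*Part (a).* It suffices to treat the lower limit. Consider the laws with independent standard normal errors and
$$
g_j(a_j,b)=\frac{(a_j-p)\,\theta_j(b)}{\{Np(1-p)\}^{1/2}} .
$$
For fixed $\theta\in\Theta_f$, they belong to $\mathcal M_f$ for large $N$. They are the local alternatives at zero in a Gaussian linear model with Fisher information $I$.

Choose estimators whose ratios $R_N$ approach $\Pi(\mathcal F)$ along a subsequence, and let $F_N=M\{Np(1-p)\}^{1/2}\widehat\tau$. Under $\theta=0$, the second moments of $F_N$ are bounded. So $F_N$ and the normalized score converge jointly along a further subsequence. By Le Cam's third lemma, $F_N$ then converges in law under every $\theta$.

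We now use Theorem 7.10 of van der Vaart (1998). It says that in a model differentiable in quadratic mean with nonsingular information, statistics that converge under every local parameter have the limit laws of one randomized statistic $F$ in the Gaussian shift model. The portmanteau lemma gives
$$
E_\theta\{F-L(\theta)\}^2\le\liminf E_\theta\{F_N-L(\theta)\}^2\le\Pi(\mathcal F)W_f .\qquad∎
$$

### C.2 Proof of Lemma A.2

Take $F$ from Lemma A.1(a). Let $\widehat u$ be the projection of $(F-M\langle w,\theta_0\rangle)/(Mv)^{1/2}$ onto $[-U,U]$. Give the $M$ units independent copies of $(f^\circ,\theta^\circ)$, and let $Q_u$ be the resulting law of $Z$.

By (i) and (ii), the variable $\{L(\theta)-M\langle w,\theta_0\rangle\}/(Mv)^{1/2}$ has mean $u$ and variance $o(1)$. By (iv) and Minkowski's inequality,
$$
\{E_{Q_u}(\widehat u-u)^2\}^{1/2}\le\big[\{1+o(1)\}\Pi(\mathcal F)\overline D/v\big]^{1/2}+o(1).
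$$

Let $P_u$ be the Gaussian law in which every unit has mean $E\theta^\circ$. Direct integration gives $1+\chi^2(Q_u\,\|\,P_u)=(Ee^X)^M$, which tends to one by (iii). Since the loss is bounded, the last display also holds under $P_u$, uniformly in $u$.

The mean of $P_u$ is a known vector plus $u$ times a known unit vector. By sufficiency, this is the problem of estimating $u\in[-U,U]$ from one $N(u,1)$ observation. Hence $\liminf\Pi(\mathcal F)\overline D/v$ is at least the minimax squared error risk of that problem. This risk tends to one as $U\to\infty$ (Bickel, 1981). ∎

### C.3 Proof of Lemma A.3

Put $k=\lfloor xm\rfloor$, $n_1=\lfloor y\log M\rfloor$, $\omega=M^{\eta-1}$ and $\kappa_n=\binom kn/\binom mn$. We apply Lemma A.2 with
$$
\widetilde w=\sum_{|S|\le n_1}\delta^{|S|}\chi_S,\qquad v=\sum_{n\le n_1}v_n,\qquad \overline D=1+\omega e^{\lambda x}.
$$
Let $T$ be a uniformly chosen $k$-set of peers, and let $\iota$ be an independent Bernoulli($\omega$) variable. The unit is affected by the peers in $T$ if $\iota=1$, and by no peers otherwise. This gives (iv). Set
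$$
\theta^\circ=\frac\iota\omega\,\frac u{(Mv)^{1/2}}\sum_{S\subseteq T,\ |S|\le n_1}\frac{\delta^{|S|}}{\kappa_{|S|}}\,\chi_S .
$$
Since ${\rm pr}(S\subseteq T)=\kappa_{|S|}$, condition (i) holds with $\theta_0=0$. Also,
$$
\langle w,\theta^\circ\rangle=\langle\widetilde w,\theta^\circ\rangle=(\iota/\omega)\,u\,(v/M)^{1/2}.
$$
Its variance is at most $U^2vM^{-\eta}$, which gives (ii).

For (iii), take an independent copy $(\iota',T')$. Let $J=|T\cap T'|$ and $\zeta=u^2/(M\omega^2)\le U^2M^{1-2\eta}$. Then
$$
X=\zeta\{\iota\iota'\Gamma-\omega(\iota+\iota')+\omega^2\},\qquad
\Gamma=\sum_{n\le n_1}\frac{v_n}v\,\frac{\binom Jn}{\binom kn\kappa_n}.
$$
We have $EX=0$, $X_+\le\zeta\Gamma+U^2/M$ and $E(X^2\mid J)\le4\zeta^2\omega^2(\Gamma^2+3)$. The inequality $e^X-1-X\le X^2e^{X_+}/2$ therefore yields
$$
0\le M(Ee^X-1)\le2U^2e^{U^2/M}\,\zeta\,E\{(\Gamma^2+3)e^{\zeta\Gamma}\}.\tag{7}
$$
Since $\zeta\to0$, it remains to show that the last expectation is bounded.

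For large $M$ and all $n\le n_1$, we have $\kappa_n\ge\{(k-n)/m\}^n\ge x^n/2$. Hence
$$
\Gamma\le2\max\{1,\,J/(kx)\}^{n_1}.
$$
On the event $J/k\le x+1/\log M$, this gives $\Gamma\le2e^{y/x}$.

The variable $J/k$ is the mean of $k$ zero-one values sampled without replacement, and its expectation is at most $x$. Such a mean exceeds its expectation by $\varepsilon$ with probability at most $\exp(-2k\varepsilon^2)$ (Hoeffding, 1963). So the complementary event has probability at most $\exp\{-2k/(\log M)^2\}$. On that event,
$$
\Gamma\le2M^{y\log(1/x)}\le2M^2,\qquad \zeta\Gamma\le2U^2M^{1-\gamma},
$$
where $\gamma=2\eta-y\log(1/x)>0$. Its contribution to the expectation in (7) is at most
$$
(4M^4+3)\exp\{2U^2M^{1-\gamma}-2k/(\log M)^2\},
$$
which tends to zero. This proves (iii). ∎

### C.4 Proof of Lemma A.4

*Part (a).* The case $y=0$ is immediate, so let $y>0$. While the minimum in (2) is negative, increasing $\eta$ raises it at rate two and raises the subtracted term at rate at most one. We may therefore increase $\eta$ until the minimum is zero or $\eta=1$.

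If $\eta=1$ and the minimum is still negative, the left side of (2) equals
$$
2+\{y\log(ecx/y)-cx\}.
$$
The expression in braces is nonpositive and homogeneous of degree one in $(x,y)$. We shrink $x$ and $y$ by a common factor until $y\log(1/x)$ first equals $2$. This does not decrease the left side.

We may thus assume that the minimum is zero, that is, $\eta\ge1/2$ and $x\ge e^{-2\eta/y}$. The left side is then at most the objective in (1). If $y>c$, replacing $y$ by $c$ does not decrease that objective.

*Part (b).* The objective in (1) is jointly continuous, and the compact domain varies continuously with $c$. Hence $\psi$ is continuous, and $y=0$ shows that $\psi\ge0$.

The objective is at most $c$. Equality holds exactly when $y=c$ and $\eta+ce^{-2\eta/c}\le1$. For $c\le c_*$, take $\eta=1/2$. For $c>c_*$ and $\eta\ge1/2$,
$$
\eta+ce^{-2\eta/c}>\eta+c_*e^{-2\eta/c_*}\ge1,
$$
because the middle expression equals one at $\eta=1/2$ and has derivative at least $1-1/c_*>0$.

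For the other two bounds, write $x=e^{-2\eta/y}$ and drop the positive part. The objective is then at most
$$
1+\eta+\{y\log(ecx/y)-cx\}\ =\ 1+y\log(ecx^{1/2}/y)-cx .
$$
The left side is at most $2$, with equality exactly when $\eta=1$ and $y=cx$. This requires $cx\log(1/x)=2$, which has a solution exactly when $c\ge2e$. At $\eta=1$, dropping the positive part loses nothing.

The right side is at most $1+cx^{1/2}-cx\le1+c/4$. The objective attains this value at $y=c/2$ and $\eta=(c/2)\log2$, where $x=1/4$, provided that $\eta\in[1/2,1]$ and $\eta+c/4\ge1$. Both conditions hold on the stated interval. ∎
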